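# Almost EFX in Hypergraphs of Large Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study allocations that are envy-free up to any $k$ goods (EFkX) when agents are the vertices of a multi-hypergraph, goods are its edges, and valuations are general monotone. For girth at least 3 and multiplicity $q$, Kakatelis et al. guarantee $k=2q$. We show that the multiplicity can be divided by the size of the edge. For girth at least 3, a complete EF2X allocation exists if every edge of size $r$ has multiplicity at most $\max\{1,\,r-2\sqrt{r\ln r}\}$. For the same girth, a complete EF$(3u)$X allocation exists if every edge of size $r\ge2$ has multiplicity at most $u\lfloor r/2\rfloor$. For arbitrary girth and multiplicities, EF2X allocations exist if every edge of size $r$ leaves at least $2r\ln r$ agents that are neither in it nor adjacent to it. Finally, for each fixed $r\ge3$ the linear dependence of $k$ on the multiplicity is necessary.

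## 1 Introduction

Indivisible goods cannot always be divided without envy. An allocation is EFX if envy disappears when any one good is removed from the envied bundle. Such allocations need not exist for monotone valuations [1, 2]. This motivates weaker notions such as EFkX [3], where any $k$ goods are removed. It also motivates structured instances such as those of Christodoulou et al. [4], where a good is an edge and only its endpoints may value it.

Kakatelis, Lianeas, Sgouritsa and Sotiriou [5] combine the two directions in multi-hypergraphs of girth at least 3. They treat all copies of an edge as one good and obtain EF$(2q)$X for multiplicity $q$ [5, Corollary 1]. This bound is the same whether the $q$ copies are shared by three agents or by a thousand. We ask how many goods must really be removed, and whether multiplicity is the parameter that decides it.

### 1.1 Our Contribution

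Our main result (Theorem 1) bounds $k$ by the multiplicity *per endpoint*. It holds for general monotone valuations, girth at least 3, and edges of mixed sizes. In particular, EF2X, known for multiplicity 1, persists up to multiplicity $(1-o(1))r$ on edges of size $r$. For example, with edges of size 100 and multiplicity 57, the guarantee improves from EF114X to EF2X. Theorem 1 contains the existence statements of Theorem 1 and Corollary 1 of [5].

Theorem 2 gives EF2X with no assumption on girth or multiplicity, provided that each edge of size $r$ is remote from at least $2r\ln r$ agents.

Theorem 3 complements these results with a lower bound. Let $\kappa(r,q)$ be the least $k$ that suffices for all monotone instances of girth at least 3 whose edges have size $r$ and multiplicity at most $q$. Put
$$\gamma(r)=\max\{1,\lfloor r-2\sqrt{r\ln r}\rfloor\}.$$
For every $r\ge3$, Theorems 1 and 3 give
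$$\frac{q}{50r^3}<\kappa(r,q)\le 2\left\lceil\frac{q}{\gamma(r)}\right\rceil .$$
Our results concern existence. Unlike [5], we do not obtain polynomial running time.

### 1.2 Related Work

**Hypergraphs.** Kaviani et al. [6] first proved EF2X existence for simple hypergraphs of girth at least 3. Kakatelis et al. [5] simplified the proof. They also obtained EF3X for additive valuations and multiplicity 2, which our theorems do not cover when small edges are doubled. Lianeas et al. [7] also compare multiplicity with size. They obtain exact EFX when the girth is at least 4 and every edge at some vertex has multiplicity at most its size minus 2. For multigraphs, see [8].

**EFkX.** EF2X allocations exist for restricted additive valuations [3] and for four agents with cancelable valuations [9]. Approximate EFkX for additive valuations is studied in [10, 11].

**Techniques.** Minimal envied subsets and improvements along envy paths are due to Chaudhury et al. [12]. Rainbow cycles were introduced in [13], and our Lemma 3(b) is the random argument of Akrami et al. [14]; see also [15]. As in [5], we finish by giving left-over goods to envied agents. The new ingredients are a divisibility constraint, which limits how many agents hold copies of an edge, and a Hall argument that uses the girth.

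Our lower bound shares two features with the EFX counterexamples of [1, 2]: the preferences are cyclic shifts of one another, and one last good cannot be placed.

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $M$ of goods. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$.

**The Hypergraph Setting.** The edges are distinct subsets of $N$. Edge $e$ carries a set $M_e$ of $\mu_e$ goods, and $\mu_e$ is its *multiplicity*. These sets partition $M$. The goods of $M_e$ are *incident* to the members of $e$, and $v_i(S)$ depends only on the goods of $S$ incident to $i$.

The girth is at least 3 exactly when any two agents lie in at most one common edge. An agent $j\notin e$ is *remote* from $e$ if she shares no edge with a member of $e$.

**Allocations and Envy.** An allocation $\mathbf X$ consists of disjoint bundles $X_i$. Its *pool* is the set of unallocated goods, and it is *complete* if the pool is empty. Agent $i$ *envies* a set $S$ if $v_i(S)>v_i(X_i)$. The envy graph has an arc $i\to j$ when $i$ envies $X_j$. A *source* is an agent whose bundle nobody envies.

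**Fairness.** An allocation is EFkX if nobody envies any bundle after the removal of any $k$ of its goods. It is EF1 if each envy can be ended by removing some good. Monotonicity gives the following reformulation.

**Observation 1.** *$\mathbf X$ is EFkX if and only if $|X_j\setminus S|<k$ for every $j$ and every envied $S\subseteq X_j$.*

## 3 Pursuing EFkX with Large Multiplicities

### 3.1 Results and roadmap

**Theorem 1.** *Let $u\ge1$ be an integer. Consider an instance with general monotone valuations on a multi-hypergraph of girth at least 3.*

*(a) If $\mu_e\le u\,\gamma(|e|)$ for every edge with $|e|\ge2$, there is a complete EF$(2u)$X allocation.*

*(b) If $\mu_e\le u\lfloor |e|/2\rfloor$ for every edge with $|e|\ge2$, there is a complete EF$(3u)$X allocation.*

*For $u=1$, the allocation can also be taken EF1.*

**Theorem 2.** *Consider an instance with general monotone valuations on any multi-hypergraph. If at least $2|e|\ln|e|$ agents are remote from $e$, for every edge $e$, then there is a complete allocation that is EF2X and EF1.*

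For instance, Theorem 2 applies when edges have size at most $r$, agents have at most $\Delta$ neighbors, and $n\ge r(\Delta+1)+2r\ln r$.

We prove both theorems together, taking $u=1$ for Theorem 2. Add goods of zero marginal value to round every $\mu_e$ up to a multiple of $u$. This preserves the hypotheses, and by Observation 1 these goods can be deleted at the end.

A set $S$ is *regular* if $u$ divides $|S\cap M_e|$ for every $e$. A *unit* is a set of $u$ goods of one edge. The part of a regular set that is incident to an agent is again regular and has the same value for her. Hence an inclusion-minimal envied regular set is entirely incident to each agent who envies it.

Our first goal is a partial allocation $\mathbf X$ with the following properties.

> 1. Every $X_i$ is regular and consists of goods incident to $i$.
> 2. Nobody envies a regular proper subset of a bundle.
> 3. The envy graph is acyclic.
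> 4. Nobody envies the pool.
> 5. If the girth is at least 3 and $M_e$ meets the pool, every source in $e$ holds a good of $M_e$.

**Proof Roadmap.** Step 1 finds $\mathbf X$. Step 2 gives the sources as much of the pool as they can take without envy, and shows that few units remain. Step 3 matches these units to envied agents. Regularity leaves many members of each edge without a good of that edge, and the girth keeps these sets of members nearly disjoint. Step 4 verifies fairness.

### 3.2 Step 1: A regular partial allocation

The empty allocation satisfies (1) and (2). Among the allocations that do, let $\mathbf X$ maximize $\sum_i v_i(X_i)$ and, subject to that, $\sum_i|X_i|$. Until Step 4, envy refers to $\mathbf X$.

By (2), an envied bundle is incident to its envier as well as to its owner.

**Observation 2.** *If $S\subseteq X_j$ is envied, then $|X_j\setminus S|<u$.*

*Proof.* For $u=1$ this is Property (2). Otherwise the girth is at least 3, so the envied bundle $X_j$ lies in one $M_e$. Removing $u$ goods of $X_j\setminus S$ would leave an envied regular proper subset. ∎

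**Lemma 1.** *$\mathbf X$ satisfies Properties (1)–(5).*

*Proof.* Rotating bundles along an envy cycle preserves (1) and (2) and raises the welfare. This proves (3).

The pool is regular. If it is envied, choose a minimal envied regular subset of it, and give it to an envier in place of her bundle. This also preserves (1) and (2) and raises the welfare, proving (4).

For (5), suppose that a source $s\in e$ holds no good of $M_e$ and that the pool contains a unit $U\subseteq M_e$. Another member of $e$ is incident to nothing in $X_s$, so by (4) she does not envy $X_s\cup U$. An agent outside $e$ values $X_s\cup U$ as she values $X_s$. Adding $U$ to $X_s$ therefore preserves (1) and (2), contrary to the choice of $\mathbf X$. ∎

### 3.3 Step 2: Loading the sources

Partition the pool into units and set $Y_s=X_s$ for each source $s$. As long as there are an unused unit $U$ and a source $s$ such that no agent, including $s$, envies $Y_s\cup U$, add $U$ to $Y_s$. The units left at the end are *stranded*. Write $e(U)$ for the edge of $U$.

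Let each envied agent choose one envier as her parent. By (3), this gives a forest rooted at the sources.

For a stranded unit $U$ and a source $s$, choose a minimal envied regular set $Z(U,s)\subseteq Y_s\cup U$ and an agent $c(U,s)$ who envies it. This set meets $U$ and is incident to $c(U,s)$, so $c(U,s)\in e(U)$. Let $f_U(s)$ be the root of $c(U,s)$.

**Lemma 2.** *There are no distinct sources $s_1,\dots,s_\ell$ and distinct stranded units $U_1,\dots,U_\ell$, with $\ell\ge1$, such that $f_{U_t}(s_t)=s_{t+1}$ for all $t$ modulo $\ell$.*

*Proof.* Suppose there are. For each $t$, give $Z(U_t,s_t)$ to $c(U_t,s_t)$. Every other agent on the tree path from $s_{t+1}$ to $c(U_t,s_t)$ takes the bundle of her successor. All remaining agents keep their bundles from $\mathbf X$.

The paths lie in distinct trees, the sets $Y_{s_t}\cup U_t$ are disjoint, and every $X_{s_t}$ has been released. So the result is an allocation. It satisfies (1) and (2), and each agent who moves strictly gains. This contradicts the choice of $\mathbf X$. ∎

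**Lemma 3.**

*(a) The edges of any $p\ge1$ stranded units cover more than $p$ agents. In particular, no stranded unit has an edge of size 1.*

*(b) For $r\ge2$, at most $\min\{2r\ln r,\ (\lceil r/2\rceil+1)^2\}$ stranded units have an edge of size at most $r$.*

*Proof.* (a) Otherwise the covered agents have at most $p$ roots. Assign a different one of the $p$ units, $U_s$, to each such root $s$. Then $s\mapsto f_{U_s}(s)$ maps this set of roots to itself. A cycle of the map contradicts Lemma 2.

(b) Let $p\ge1$ be the number of these units. For each such $U$, independently pick a uniformly random member of $e(U)$, and let $x_U$ be her root. Call $U'\ne U$ a *successor* of $U$ if $f_{U'}(x_U)=x_{U'}$. Given $x_U$, each $U'$ is a successor independently, with probability at least $1/r$.

Put $\varphi_r(p)=p(1-1/r)^{p-1}$. If $\varphi_r(p)<1$, then in some outcome every unit has a successor. Follow successors until a root $x_U$ first repeats. The resulting cycle has distinct roots, and hence distinct units, contradicting Lemma 2. Therefore $\varphi_r(p)\ge1$.

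The function $\varphi_r$ decreases on $[r,\infty)$. We have $\varphi_2(3)=3/4$ and $\varphi_3(5)=80/81$. For $r\ge4$ we have $\varphi_r(2r\ln r)\le 2\ln r/(r-1)<1$. This gives the first bound.

For the second bound we may assume $r=2j$. For $j=1,\dots,5$, the values of $\varphi_{2j}((j+1)^2+1)$ are below $0.32,\ 0.76,\ 0.92,\ 0.93,\ 0.84$ respectively. For $j\ge6$, the value is at most $(j^2+2j+2)\exp(-j/2-1)<1$. ∎

### 3.4 Step 3: Matching the stranded units

In this step the girth is at least 3. For an edge $e$ with $p_e\ge1$ stranded units, let $A_e$ be the set of members of $e$ who hold no good of $M_e$ in $\mathbf X$. By (5), they are all envied.

For Theorem 1(a), set $\lambda=1$ and $b(r)=r-\gamma(r)$. For Theorem 1(b), set $\lambda=2$ and $b(r)=\lceil r/2\rceil$. In both cases $b$ is nondecreasing. By regularity, at most $\mu_e/u-p_e$ agents hold goods of $M_e$. Thus
$$|A_e|\ge p_e+b(|e|).$$

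**Lemma 4.** *Every stranded unit $U$ can be assigned to an agent of $A_{e(U)}$ so that no agent receives more than $\lambda$ units.*

*Proof.* Take any edges $e_1,\dots,e_\tau$ with stranded units, in nonincreasing order of size. Write $p_t=p_{e_t}$, $b_t=b(|e_t|)$ and $A=\bigcup_tA_{e_t}$. By Hall's theorem, it suffices to show $\sum_tp_t\le\lambda|A|$.

Let $T$ be the largest index with $b_T\ge T-1$. The edge $e_t$ meets each earlier edge in at most one agent, so
$$|A|\ge\sum_{t\le T}p_t+\sigma,\qquad\text{where }\ \sigma=\sum_{t\le T}(b_t-t+1).$$
Every term of $\sigma$ is nonnegative, so we are done if $T=\tau$.

Otherwise put $r=|e_{T+1}|$ and $\beta=b(r)$. Then $T\ge\beta+1$. The first $\beta+1$ terms of $\sigma$ give
$$\sigma\ge b_1+\frac{\beta(\beta-1)}2\ge\frac{\beta(\beta+1)}2 .$$
The edges after $e_T$ have size at most $r$, so Lemma 3(b) bounds $\sum_{t>T}p_t$.

*Case $\lambda=2$.* Since every $p_t\ge1$,
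$$2|A|-\sum_{t\le T}p_t\ \ge\ T+2\sigma\ \ge\ (\beta+1)^2\ \ge\ \sum_{t>T}p_t .$$

*Case $\lambda=1$.* Here $b(x)=x-1$ for $x\le14$, and $b(x)=\lceil2\sqrt{x\ln x}\,\rceil\ge13$ for $x\ge15$.

If $|e_1|\le14$, each of the edges carries a single unit, which is stranded. Then $A_{e_t}=e_t$ for all $t$, and Lemma 3(a) gives the claim.

Otherwise it suffices to show $\sigma\ge2r\ln r$. For $r\ge15$, this follows from $\sigma\ge\beta^2/2$. For $r\le14$,
$$\sigma\ge13+\frac{(r-1)(r-2)}2>\frac{2r^2}7+1.9\,r\ge2r\ln r .$$
The middle inequality holds because $3r^2/14-3.4r+14$ has negative discriminant. The last uses $\ln r\le r/7+0.95$. ∎

### 3.5 Step 4: Final allocation

*Proof of Theorem 1.* Give $Y_s$ to each source $s$. Give $X_j\cup G_j$ to each other agent $j$, where $G_j$ is the union of the units assigned to her in Lemma 4. The allocation is complete and no value has decreased. So it suffices to examine subsets of other agents' bundles that an agent envies with respect to $\mathbf X$.

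No subset of any $Y_s$ is envied. Suppose that $i\ne j$ envies $S\subseteq X_j\cup G_j$. All these goods are incident to $j$, so those incident to $i$ belong to a single edge. By the definition of $A_e$, they lie either all in $X_j$ or all in $G_j$. Property (4) excludes $G_j$.

Hence $i$ envies $S\cap X_j$, and Observation 2 yields
$$|(X_j\cup G_j)\setminus S|<u+\lambda u .$$
By Observation 1, the allocation is EF$((\lambda+1)u)$X. If $u=1$, every such $S$ contains the nonempty set $X_j$, so removing a good of $X_j$ ends the envy. ∎

*Proof of Theorem 2.* Units are now single goods. Let $g$ be stranded, and suppose that a source $s$ is remote from $e(g)$. The set $Z(g,s)$ is incident to a member of $e(g)$, so it avoids $X_s$. It therefore lies in the pool, contradicting (4). Thus all agents remote from $e(g)$ are envied.

List the stranded goods by nondecreasing edge size. By Lemma 3(b), the position of $g$ is at most $2|e(g)|\ln|e(g)|$. We can therefore greedily give each stranded good to a different agent remote from its edge. Each source $s$ receives $Y_s$.

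Suppose that $j$ receives $g$. A member of $e(g)$ values $X_j\cup\{g\}$ as she values $\{g\}$, so by (4) she does not envy it. Any other agent ignores $g$. By (2), every subset of $X_j\cup\{g\}$ that she envies contains $X_j$. This gives both EF2X and EF1. ∎

## 4 Linear Dependence on the Multiplicity Is Necessary

### 4.1 Result and roadmap

**Theorem 3.** *For all $n\ge3$, $k\ge1$ and $m\ge50n^3k$, there is an instance with $n$ agents, $m$ goods and monotone valuations that has no complete EFkX allocation.*

Such an instance is a single edge of size $n$ and multiplicity $m$, so its girth is infinite. This gives the lower bound on $\kappa(r,q)$.

**Proof Roadmap.** Agents value a bundle by the best *pattern* it contains. An envied bundle can hold few goods beyond a pattern, so the worst bundle receives almost everything else. This usually creates a better pattern there, which is a contradiction. In the one exceptional configuration, a single good creates forbidden envy wherever it is placed. The notation of this section is independent of Section 3.

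### 4.2 The instance

Identify the agents with $\mathbb Z_n$, and put $d=2kn$ and $s=nd$.

**Lemma 5.** *There are disjoint families $\Omega_c$, $c\in\mathbb Z_n$, of $7s$-subsets of $[16s]$ with two properties. Distinct members $\omega,\omega'$ of their union satisfy $|\omega\setminus\omega'|>s$. Every set of at most $d$ points is avoided by a member of each $\Omega_c$.*

*Proof.* Choose greedily one set for each pair consisting of an index $c$ and a $d$-set to avoid. There are at most $n(16\mathrm en)^d<2^{4s}$ pairs. Each earlier choice excludes at most $(8\mathrm e)^{2s}<2^{9s}$ sets, namely those within symmetric difference $2s$ of it. Each pair has at least $\binom{14s}{7s}>2^{13s}$ candidates. ∎

**Goods.** There are *doors* $1,\dots,n$ and *flags* $\Phi_{j,c}$ for $2\le j\le n$ and $c\in\mathbb Z_n$. Each door or flag is a block of $2d-1$ goods. A bundle *holds* it if it contains $d$ of them. There are also $n+1$ copies $K_2,\dots,K_n,K',K''$ of $[16s]$. This makes fewer than $50n^3k$ goods, and we add further goods to reach $m$.

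Call $\omega\in\Omega_c$ a *label* of *stage* $c$. The *rivals* of this stage are the agents $c+1$ and $c+2$. We use the following terms.

- The *marks* of $\omega$ are its copies $\omega_j\subseteq K_j$, for all $2\le j\le n$.
- Its *halves* are its copies $h_{c+1}\subseteq K'$ and $h_{c+2}\subseteq K''$.
- A *$j$-seal* consists of $8s$ of the $9s$ goods of $K_j\setminus\omega_j$.
- *The $c$-flags* means any $d$ goods from each of $\Phi_{2,c},\dots,\Phi_{n,c}$.

**Patterns.** A pattern of type $\mathsf D_j$ consists of $d$ goods of door $j$. A *proper pattern of room $j$* consists of $d$ goods of door $j$ together with the goods listed below. Rooms $2,\dots,n-1$ are the *middle* rooms. In the table, $\omega\in\Omega_c$ and $\{a,b\}$ are the two rivals. All these patterns have stage $c$, and all except those of type $\mathsf F$ have label $\omega$.

| Room | Type | Further goods |
|---|---|---|
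| $1$ | $\mathsf R(c)$ | the marks, the $(c-1)$-flags, both halves |
| $1$ | $\mathsf H^a(c)$ | the marks, the $(c-1)$-flags, the $c$-flags, $h_a$ |
| $1$ | $\mathsf E_1(c)$ | the marks, the $c$-flags, $d$ goods of $K_n\setminus\omega_n$ |
| middle $j$ | $\mathsf B(c)$ | a $j$-seal and any $k+1$ other goods |
| middle $j$ | $\mathsf T^a(c)$ | a $j$-seal and one good of $h_b$ |
| middle $j$ | $\mathsf E_j(c)$ | a $j$-seal and $d$ goods of $K_n\setminus\omega_n$ |
| $n$ | $\mathsf E_n(c)$ | an $n$-seal and one good of either half |
| $n$ | $\mathsf Q(c)$ | $9s-d+1$ goods of $K_n\setminus\omega_n$ |
| $j\ge2$ | $\mathsf F_j(c)$ | $d$ goods of each $\Phi_{j,c'}$ with $c'\ne c$ |

**Valuations.** Single goods also count as patterns, in one strict order common to all agents. The types $\mathsf H^a$ and $\mathsf T^a$ are *foreign* to every agent other than $a$, and foreign types are tied. Agent $i$ ranks
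$$\text{single goods}<\mathsf D_1<\dots<\mathsf D_{n-1}<\text{foreign}<\mathsf D_n<\Lambda_i<\Lambda_{i+1}<\dots<\Lambda_{i+n-1}.$$
Here $\Lambda_c$ is the segment
$$\mathsf B(c)<\mathsf H^i(c)<\mathsf T^i(c)<\mathsf E_n(c)<\dots<\mathsf E_1(c)<\mathsf F_2(c)<\dots<\mathsf F_n(c)<\mathsf R(c+1)<\mathsf Q(c+1),$$
with $\mathsf H^i(c)$ and $\mathsf T^i(c)$ omitted unless $i$ is a rival of stage $c$. Thus all agents agree within a segment, and all except $c$ rank $\Lambda_{c-1}$ below $\Lambda_c$.

Let $v_i(S)$ be the highest rank of a pattern contained in $S$, with $v_i(\emptyset)=0$. Suppose from now on that a complete EFkX allocation is given. By Observation 1:

> $(*)$ If some agent prefers a pattern to her own bundle, then any bundle containing that pattern has fewer than $k$ other goods.

The *core* of a pattern is the pattern itself, except that for type $\mathsf B$ we omit the $k+1$ arbitrary goods. A bundle is *lean* at a pattern it contains if it has at most $2k$ goods outside the core. In particular, $(*)$ makes a bundle lean. Completeness gives:

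> $(**)$ If all bundles but one are lean, that one misses fewer than $d$ of the goods outside their cores.

### 4.3 Step 1: The rooms

**Lemma 6.** *Every agent holds exactly one door.*

*Proof.* Suppose that some agents hold no door, and let $i$ be one of least value among them. By $(*)$, every other such agent has at most $k$ goods. Each remaining agent has $d$ goods of one door and fewer than $k$ other goods. So the other $n-1$ agents take fewer than $d$ goods of some door, and $i$ holds it. This is a contradiction. Since no door can be held twice, the lemma follows. ∎

Let $Y_j$ be the bundle holding door $j$, which we also call room $j$. It contains only proper patterns of room $j$. We record three facts.

- **(F1)** A labelled pattern in $Y_1$ and one in another room have the same label. Indeed, the latter contains all but at most $s$ goods of some $K_j\setminus\omega_j$, while the marks of any other label take more than $s$ of these goods.
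- **(F2)** If $Y_j$ contains $\mathsf F_j(c)$, then $Y_1$ holds no $\Phi_{j,c'}$ with $c'\ne c$. In particular, $Y_1$ then contains no $\mathsf H$.
- **(F3)** A middle room containing $\mathsf E_j(c)$ contains a pattern $\mathsf B(c)$ and at least $k$ other goods. A middle room containing a $\mathsf T$ but no $\mathsf B$ is lean at that $\mathsf T$.

**Lemma 7.** *Each of $Y_1,\dots,Y_{n-1}$ contains a proper pattern.*

*Proof.* Let $Y_j$ be the first that does not. Its owner has value $\mathsf D_j$. Hence earlier rooms are lean at proper patterns, and later rooms are lean at their doors.

If $j=1$, then $(**)$ and Lemma 5 give an $\mathsf R$ in $Y_1$. If $j\ge2$, the other cores meet $K_j$ only in one mark $\omega_j$, so $(**)$ gives a $\mathsf B$ in $Y_j$. Both are contradictions. ∎

### 4.4 Step 2: Excluding type R

**Lemma 8.** *$Y_1$ contains no pattern of type $\mathsf R$.*

*Proof.* Suppose it contains $\mathsf R(c)$ with label $\omega$. By (F1) and (F2), every proper pattern elsewhere has label $\omega$ or type $\mathsf F_j(c-1)$. There is no $\mathsf T$ or $\mathsf E_n$, because $Y_1$ contains both halves.

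*Case 1: $Y_1$ holds every $\Phi_{j,c}$.* Then $Y_1$ contains $\mathsf H^a(c)$ for both rivals $a$, each with at least $k$ other goods. By (F2), no room contains an $\mathsf F$.

Some rival $b$ does not own $Y_1$. By $(*)$, her value is at least $\mathsf H^b(c)$, which she ranks above $\mathsf Q(c)$ and $\mathsf B(c)$. So she owns a middle room containing $\mathsf E_j(c)$. This leaves too few goods of $K_n$ for $\mathsf Q(c)$. The owner of $Y_n$ therefore has value $\mathsf D_n$ and prefers $\mathsf B(c)$. Now (F3) contradicts $(*)$.

*Case 2: $Y_1$ does not hold every $\Phi_{j,c}$.* If $Y_2$ contains a labelled pattern, then by (F1) the only proper type in $Y_1$ is $\mathsf R(c)$. Otherwise $Y_2$ contains $\mathsf F_2(c-1)$, and (F2) allows only $\mathsf R(c)$ and the lower type $\mathsf E_1(c-1)$. Either way, all agents value $Y_1$ at $\mathsf R(c)$.

Room $n$ is worth at most $\mathsf Q(c)$. One of the owners of $Y_1$ and $Y_n$ is not agent $c$, and so prefers $\mathsf B(c)$. Thus every room containing a $\mathsf B$ is lean at it.

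The other rooms have distinct values among $\mathsf D_n$, $\mathsf F_j(c-1)$, $\mathsf R(c)$ and $\mathsf Q(c)$, and all agents order these alike. Let $Y_j$ be the lowest of these rooms. The rest are lean at their best patterns, so $(**)$ applies.

- If $j$ is a middle room, then $Y_j$ contains a $\mathsf B$, contrary to its choice.
- If $j=n$, then $Y_n$ contains $\mathsf Q(c)$, so it is not lower than $Y_1$.
- If $j=1$, the other rooms are lean at $\mathsf B$ or $\mathsf Q$. Then $Y_1$ holds every flag, contrary to the case assumption. ∎

By Lemmas 7 and 8, $Y_1$ contains an $\mathsf H$ or an $\mathsf E_1$ of some stage $c$. By (F1) and (F2), all proper patterns in the other rooms have stage $c$. Applying the same facts to a proper pattern in $Y_2$ shows that all proper patterns in $Y_1$ have stage $c$ too. We omit $c$ from now on.

### 4.5 Step 3: A good that cannot be placed

**Lemma 9.** *Some room $j\le n-1$ contains $\mathsf E_j$.*

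*Proof.* Suppose not. Then $Y_1$ contains an $\mathsf H$, no room contains an $\mathsf F$, and every middle room contains a $\mathsf B$ or a $\mathsf T$. By (F1), all proper patterns share one label $\omega$.

Each of the first $n-1$ rooms has fewer than $d$ goods of $K_n\setminus\omega_n$, since it would otherwise contain an $\mathsf E$. So $Y_n$ has more than $8s+d$ of these goods. By $(*)$, every agent has value at least $\mathsf D_n$. The owner of $Y_1$ is therefore a rival $a$, and her value is $\mathsf H^a$.

Let $b$ be the other rival. By Lemma 8, some good $g\in h_b$ lies outside $Y_1$.

If $g\in Y_n$, then $Y_n$ contains $\mathsf E_n$ and at least $d$ other goods. Agent $a$ prefers $\mathsf E_n$, contradicting $(*)$.

Otherwise $g$ lies in a middle room. That room has no $\mathsf T^b$, since $h_a\subseteq Y_1$, and $\mathsf T^a$ is foreign to its owner. Her value is at least $\mathsf D_n$, so the room contains a $\mathsf B$. It then contains a $\mathsf T^a$ and at least $k$ other goods. Agent $a$ prefers $\mathsf T^a$, again contradicting $(*)$. ∎

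*Proof of Theorem 3.* By Lemma 9 and (F1), $Y_n$ contains no $\mathsf Q$. Call a room *high* if it contains an $\mathsf E$ or an $\mathsf F$. All agents order these types alike and rank them above every other type present.

*Room $n$ is high.* Otherwise its owner has value $\mathsf D_n$. By (F3) and $(*)$, no middle room contains an $\mathsf E$. So $Y_1$ contains $\mathsf E_1$ and is lean at it. Each middle room is lean at a $\mathsf B$, an $\mathsf F$ or a $\mathsf T$. Then $(**)$ puts $\mathsf F_n$ in $Y_n$, a contradiction.

*Every room is high.* Otherwise $(*)$ applies to all high rooms. We count the goods of $K_n$. Room $n$ has fewer than $8s+k$ of them. Room 1 has fewer than $7s+d+k$, and each middle room has fewer than $d+k$. For high rooms these bounds follow from $(*)$. For the others they follow from the absence of an $\mathsf E$, since the marks lie in $Y_1$. The total is less than
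$$15s+(n-1)d+nk\le16s=|K_n|,$$
a contradiction.

Now let $Y_j$ be the lowest room. All others are lean at their best patterns. If $j\ge2$, then $(**)$ puts $\mathsf F_j$ in $Y_j$, which makes it higher than $Y_1$. If $j=1$, all other rooms are lean at patterns of type $\mathsf F$. By $(**)$ and Lemma 5, $Y_1$ then contains $\mathsf R(c+1)$, contradicting Lemma 8. ∎

## 5 Conclusion

For monotone valuations and girth at least 3, it suffices to remove $O(1+\max_e\mu_e/|e|)$ goods. For each fixed edge size $r\ge3$, this order is optimal.

We have not determined the exact dependence on $r$. In particular, when $\mu_e\le|e|$ for every edge, Theorem 1(b) gives EF9X, and we do not know whether EF2X always holds. We also leave open whether, for girth at least 3 and fixed multiplicity, sufficiently many agents guarantee EF2X without the remoteness condition of Theorem 2.
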